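# An Elementary Proof of Asymptotic Normality for the Supervised Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Li, Yang, Shen and Nobel on the supervised singular value decomposition (SupSVD). The theorem states that the maximum likelihood estimator is asymptotically normal with an explicit covariance matrix. Its original proof invokes Shapiro's theory of overparameterized models. We replace that theory by two matrix identities and the Pythagorean theorem. The first identity recovers a parameter set from any point of the model near the truth, and the second writes the log likelihood ratio as a sum of nonnegative terms. No rank theorem, implicit function theorem, uniform law of large numbers or general result on M-estimators is used. Existence and consistency of the estimator are proved along the way, and the latent variances need not be distinct.

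*Keywords:* Asymptotic normality; Low rank approximation; Maximum likelihood; Overparameterized model; SupSVD.

# 1 Introduction

Low rank models are usually written as products of matrices. Such products are easy to interpret, but many choices of factors give the same distribution. The Fisher information of the factors is then singular, and the textbook proof of asymptotic normality breaks down.

The SupSVD model of Li et al. (2014) is an example. It relates an $n\times p$ data matrix $X$ to an $n\times q$ supervision matrix $Y$ by

$$X=YBV^T+FV^T+E. \tag{1}$$

Here $B$ is $q\times r$, and $V$ is $p\times r$ of rank $r\le p$. The matrices $F$ and $E$ are independent, with i.i.d. rows from $\mathcal N_r(0,\Sigma_f)$ and $\mathcal N_p(0,\sigma_e^2I_p)$, where $\Sigma_f$ is positive definite and $\sigma_e^2>0$. The law of $X$ depends only on

$$\beta=BV^T,\qquad \Sigma=V\Sigma_fV^T+\sigma_e^2I_p .$$

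Theorem 1 of Li et al. gives the limiting distribution of the maximum likelihood estimator (MLE) of this pair. Following Cook et al. (2010), they deduce it from the general theory of Shapiro (1986).

In this paper we prove the theorem directly. There are two simplifications. On the geometric side, the redundant parameters never have to be removed: it suffices that nearby distributions have nearby parameter sets, and one formula shows this. On the analytic side, the likelihood ratio reduces exactly to a quadratic form and the scalar function $x-1-\log x$. A single comparison of likelihoods then gives both the rate of convergence and the limit.

The ingredients have a long history. Approximating a constrained likelihood problem by a projection goes back to Chernoff (1954); see also Geyer (1994) and Drton (2009). Our closing step, which compares the estimator with the solution of the linearized problem and uses orthogonality, follows Pakes and Pollard (1989). The function $x-1-\log x$ gives the entropy loss of James and Stein (1961), and the asymptotic equivalence of Gaussian likelihood and weighted least squares appears in Browne (1974). Bura et al. (2018) and Kapla and Bura (2025) obtain closely related limit theorems through local coordinates. Our contribution is a complete argument for Model (1) that needs none of these general results.

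Section 2 presents the formula for the parameters and compares our route with earlier ones. Section 3 treats the likelihood, Section 4 states the theorem, and Section 5 discusses its scope. All proofs are in the Supplement.

# 2 The SupSVD Model

Section 2.1 fixes the setting and selects a convenient parameter set for each distribution. Section 2.2 explains which parts of the existing proofs become unnecessary.

## 2.1 An Equivalent Set of Parameters

The dimensions $p,q,r$ are fixed and $n\to\infty$. The matrix $Y$ is nonrandom with linearly independent columns, and

$$S_n=Y^TY/n\longrightarrow\Sigma_Y,$$

where $\Sigma_Y$ is positive definite. This is the setting of Li et al. Their $YY^T/n$ is a misprint for $Y^TY/n$. Positive definiteness is implicit in their proof, which inverts the Fisher information.

We identify a pair $g=(\gamma,\Omega)$, where $\gamma$ is $q\times p$ and $\Omega$ is symmetric $p\times p$, with the vector that stacks $\operatorname{vec}\gamma$ and $\operatorname{vech}\Omega$. Parameter sets $\phi$ are stacked in the same way. Those allowed in (1) form an open set $\Phi$, and the model is the image $\mathcal M=h(\Phi)$ of the polynomial map

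$$h(B,V,\Sigma_f,\sigma_e^2)=\big(BV^T,\;V\Sigma_fV^T+\sigma_e^2I_p\big). \tag{2}$$

From now on, $\phi_0=(B,V,\Sigma_f,\sigma_e^2)$ and $h_0=h(\phi_0)=(\beta,\Sigma)$ denote the true values.

Put $W=V(V^TV)^{-1}$, so that $V^TW=I_r$. Given $g=(\gamma,\Omega)$, let $s$ be the smallest eigenvalue of $\Omega$ if $r<p$, and let $s=\sigma_e^2$ if $r=p$. With $M=\Omega-sI_p$, define

$$\psi(g)=\big(\gamma W,\;\;MW(W^TMW)^{-1},\;\;W^TMW,\;\;s\big). \tag{3}$$

**Proposition 1** *On some closed ball $\mathcal U$ centered at $h_0$, formula (3) defines a Lipschitz map $\psi:\mathcal U\to\Phi$. It satisfies $\psi(h_0)=\phi_0$, and $h(\psi(g))=g$ for every $g\in\mathcal M\cap\mathcal U$.*

The map picks the loading matrix $V'$ with $V'^TW=I_r$. This is a version of the classical normalization that fixes an identity block in the loadings, as in Bura et al. (2018). The underlying identity $M=MW(W^TMW)^{-1}W^TM$ is the familiar Nyström formula for a matrix of rank $r$.

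## 2.2 Connections with Existing Proofs

Shapiro's theory applies at regular points. There the Jacobian has locally constant rank, so a local change of coordinates removes the redundant parameters. The supplement of Li et al. checks properties of the discrepancy function and leaves this regularity implicit.

Bura et al. (2018) work with i.i.d. observations. They require a twice continuously differentiable chart of the model whose Jacobian has the same column space as the original one (their Conditions 2.5 and 2.6). They establish consistency separately and then apply Theorem 5.23 of van der Vaart (1998) in the chart. The route of Geyer (1994) requires the tangent cone of the model and a limit theorem for constrained M-estimators.

The table shows what replaces these steps.

| Task | Existing routes | This paper |
|---|---|---|
| Handling redundant parameters | Rank theorem, smooth chart or tangent cone theory | Formula (3) |
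| Consistency | A separate theorem or hypothesis | Nonnegativity of the terms in (6) |
| Rate and limiting distribution | A general theorem on M-estimators or minimum discrepancy estimators | One comparison and the Pythagorean theorem |

In particular, we never compute the rank of the Jacobian or show that $\mathcal M$ is a manifold.

# 3 Model Estimation

Model (1) is the regression $X=Y\beta+\varepsilon$, in which the rows of $\varepsilon$ are i.i.d. $\mathcal N_p(0,\Sigma)$. For $g=(\gamma,\Omega)$ with $\Omega$ positive definite, the log likelihood is, up to a constant,

$$\mathcal L(g)=-\frac n2\log\det\Omega-\frac12\operatorname{tr}\big\{\Omega^{-1}(X-Y\gamma)^T(X-Y\gamma)\big\}.$$

The MLE $\widehat h$ is any measurable choice of a maximizer of $\mathcal L$ over $\mathcal M$, defined arbitrarily if there is none. We compare it with the unconstrained estimator $\widetilde h=(\widetilde\beta,\widetilde\Sigma)$, where

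$$\widetilde\beta=(Y^TY)^{-1}Y^TX,\qquad \widetilde\Sigma=(X-Y\widetilde\beta)^T(X-Y\widetilde\beta)/n .$$

We take $n>p+q$, so that $\widetilde\Sigma$ is almost surely positive definite.

Let $E_d$ be the expansion matrix, which satisfies $\operatorname{vec}\Delta=E_d\operatorname{vech}\Delta$ for symmetric $d\times d$ matrices $\Delta$. Set

$$J=\begin{pmatrix}\Sigma^{-1}\otimes\Sigma_Y&0\\0&\frac12E_p^T(\Sigma^{-1}\otimes\Sigma^{-1})E_p\end{pmatrix}. \tag{4}$$

This matrix is positive definite. We measure pairs $a=(A,\Delta)$ in the associated Euclidean norm,

$$\|a\|^2=a^TJa=\operatorname{tr}(\Sigma^{-1}A^T\Sigma_YA)+\tfrac12\operatorname{tr}\{(\Sigma^{-1}\Delta)^2\}. \tag{5}$$

The next fact is classical and is also the starting point of Li et al. We include its proof for completeness.

**Proposition 2** *The matrix $J$ is the limiting Fisher information per observation for $(\beta,\Sigma)$, and $\sqrt n(\widetilde h-h_0)\to_d\mathcal N(0,J^{-1})$.*

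Maximizing $\mathcal L$ amounts to minimizing $D(g)=\frac2n\{\mathcal L(\widetilde h)-\mathcal L(g)\}$. The residuals $X-Y\widetilde\beta$ are orthogonal to $Y$, so

$$(X-Y\gamma)^T(X-Y\gamma)/n=\widetilde\Sigma+(\widetilde\beta-\gamma)^TS_n(\widetilde\beta-\gamma).$$

Substituting this into $\mathcal L$ gives the exact identity

$$D(g)=\operatorname{tr}\big\{\Omega^{-1}(\widetilde\beta-\gamma)^TS_n(\widetilde\beta-\gamma)\big\}+\sum_{j=1}^p(\lambda_j-1-\log\lambda_j), \tag{6}$$

where $\lambda_1,\dots,\lambda_p>0$ are the eigenvalues of $\Omega^{-1}\widetilde\Sigma$. It has two consequences.

**Proposition 3**

*(a) For every ball centered at $h_0$ there is an $\eta>0$ such that, with probability tending to one, the ball contains $\{g:D(g)\le\eta\}$.*

*(b) If random points $g_n$ tend to $h_0$ in probability, then $D(g_n)=\{1+o_P(1)\}\,\|\widetilde h-g_n\|^2$.*

# 4 Asymptotic Analysis

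We now state the theorem of Li et al. (2014). Let $\dagger$ denote the Moore–Penrose inverse and $C_p=E_p^\dagger$ the contraction matrix. Let $K_{pr}$ be the commutation matrix, which satisfies $\operatorname{vec}(A^T)=K_{pr}\operatorname{vec}A$ for $p\times r$ matrices $A$.

**Theorem 1** *Assume Model (1) in the setting of Section 2.1. The likelihood attains its maximum over $\mathcal M$ with probability tending to one, and*

$$\sqrt n(\widehat h-h_0)\to_d\mathcal N\big(0,\;H(H^TJH)^\dagger H^T\big). \tag{7}$$

*Here $J$ is the Fisher information (4), and $H$ is the Jacobian of $h$ at $\phi_0$:*

$$H=\begin{pmatrix}V\otimes I_q&(I_p\otimes B)K_{pr}&0&0\\0&2C_p(V\Sigma_f\otimes I_p)&C_p(V\otimes V)E_r&\operatorname{vech}I_p\end{pmatrix}. \tag{8}$$

The proof, in Section D of the Supplement, shows that the MLE is to first order a projection of the unconstrained estimator:

$$\widehat h-h_0=P(\widetilde h-h_0)+o_P(n^{-1/2}),\qquad P=H(H^TJH)^\dagger H^TJ. \tag{9}$$

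Two conventions of Li et al. deserve comment, although neither affects the result.

First, they identify the parameters by requiring orthonormal loadings with positive first entries, a diagonal $\Sigma_f$ with distinct entries, and an ordering of the columns. Theorem 1 does not need these conditions. If $h_0$ has such a representative, so does every nearby point of $\mathcal M$, because simple eigenvalues and their eigenvectors vary continuously. By Step 1 of Section D, the maximizers with and without the conditions therefore coincide with probability tending to one.

Second, they regard the data as column-centered while using the likelihood $\mathcal L$ of independent rows. If $Y$ is centered, then centering $X$ leaves $\widetilde\beta$ unchanged and subtracts $\bar\varepsilon\bar\varepsilon^T=O_P(n^{-1})$ from $\widetilde\Sigma$, where $\bar\varepsilon$ is the mean error vector. The limit in Proposition 2 is unchanged. The rest of the proof sees the data only through $\widetilde h$ and $S_n$, so (7) holds for centered data as well.

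# 5 Discussion

The proof uses the distribution of the data only through Proposition 2. In fact, (9) needs only $S_n\to\Sigma_Y$ and $\widetilde h-h_0=O_P(n^{-1/2})$. Hence, even for non-Gaussian errors, any limit $Z$ of $\sqrt n(\widetilde h-h_0)$ gives the limit $PZ$ for the maximizer of $\mathcal L$. This agrees with the general covariance formula of Shapiro (1986).

Like the original, the theorem concerns the global maximizer, fixed dimensions and a positive definite $\Sigma_f$. Within this setting it covers every $B$, including the principal component case $B=0$, as well as repeated eigenvalues and the case $r=p$.

# References

Browne, M. W. (1974). Generalized least squares estimators in the analysis of covariance structures. *South African Statistical Journal*, 8:1–24.

Bura, E., Duarte, S., Forzani, L., Smucler, E., and Sued, M. (2018). Asymptotic theory for maximum likelihood estimates in reduced-rank multivariate generalized linear models. *Statistics*, 52. Numbering follows arXiv:1710.04349.

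Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25:573–578.

Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica*, 20:927–1010.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics*, 37:979–1012.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Annals of Statistics*, 22:1993–2010.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1:361–379.

Kapla, D. and Bura, E. (2025). Generalized multi-linear models for sufficient dimension reduction on tensor valued predictors. arXiv:2502.20216.

Li, G., Yang, D., Shen, H., and Nobel, A. B. (2014). Supervised singular value decomposition and its asymptotic properties. Manuscript of January 25, 2014, to which our comments refer. Published version: *Journal of Multivariate Analysis*, 146:7–17, 2016.

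Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica*, 57:1027–1057.

Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. *Journal of the American Statistical Association*, 81:142–149.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Supplement: Proofs

## A Proof of Proposition 1

At $g=h_0$ we have $s=\sigma_e^2$ and $M=V\Sigma_fV^T$. Hence $W^TMW=\Sigma_f$ and $\psi(h_0)=\phi_0$.

The smallest eigenvalue $\min_{|x|=1}x^T\Omega x$ is Lipschitz in $\Omega$. Formula (3) is rational in $(g,s)$, and its denominator $\det(W^TMW)$ is nonzero at $h_0$. Since $\Phi$ is open, $\psi$ is Lipschitz with values in $\Phi$ on a small closed ball $\mathcal U$.

Now let $g\in\mathcal M\cap\mathcal U$. We can write $\gamma=B'V'^T$ and $M=V'\Sigma'V'^T$ with $V'$ of size $p\times r$. If $r<p$, any parameter set for $g$ will do, because its noise variance must equal $s$. If $r=p$, take $(B',V',\Sigma')=(\gamma,I_p,M)$.

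Put $R=V'^TW$. Since $W^TMW=R^T\Sigma'R$ is invertible, so are the square matrices $R$ and $\Sigma'$. Thus (3) becomes

$$\psi(g)=\big(B'R,\;V'(R^T)^{-1},\;R^T\Sigma'R,\;s\big).$$

The matrix $R$ cancels in (2), leaving $h(\psi(g))=(\gamma,M+sI_p)=g$. ∎

## B Proof of Proposition 2

Let $J_2$ be the lower block of $J$, and let $e\sim\mathcal N_p(0,\Sigma)$. For symmetric $\Delta$ and $c=\operatorname{vech}\Delta$, put

$$Q(e)=c^TJ_2\operatorname{vech}(ee^T)=\tfrac12e^T\Sigma^{-1}\Delta\Sigma^{-1}e .$$

This Gaussian quadratic form has variance $\frac12\operatorname{tr}\{(\Sigma^{-1}\Delta)^2\}=c^TJ_2c$. As $c$ is arbitrary, $\operatorname{vech}(ee^T)$ has covariance $J_2^{-1}$.

The vector $\sqrt n\operatorname{vec}(\widetilde\beta-\beta)$ is exactly $\mathcal N(0,\Sigma\otimes S_n^{-1})$. Expanding the residuals in an orthonormal basis of the orthogonal complement of the columns of $Y$ gives $n\widetilde\Sigma=\sum_{i=1}^{n-q}e_ie_i^T$, where the $e_i$ are i.i.d. copies of $e$, independent of $\widetilde\beta$. The central limit theorem now gives the limit $\mathcal N(0,J^{-1})$.

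Finally, let $y_i^T$ and $\varepsilon_i^T$ be the rows of $Y$ and $\varepsilon$. The derivative of $\mathcal L$ at $h_0$ in the direction $a=(A,\Delta)$ is

$$\sum_{i=1}^n\big\{y_i^TA\Sigma^{-1}\varepsilon_i+Q(\varepsilon_i)-\tfrac12\operatorname{tr}(\Sigma^{-1}\Delta)\big\}.$$

The linear and quadratic terms are uncorrelated. By (5), the variance of the sum divided by $n$ tends to $a^TJa$, so $J$ is the Fisher information. ∎

## C Proof of Proposition 3

The function $\rho(x)=x-1-\log x$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$, with $\rho(1)=0$. In particular, every term in (6) is nonnegative.

(a) Regard (6) as a function of $(\widetilde h,S_n,g)$. Take any deterministic sequence of arguments along which $\widetilde h\to h_0$, $S_n\to\Sigma_Y$ and $D(g)\to0$. Then each $\lambda_j\to1$. The $\lambda_j$ are the eigenvalues of the symmetric matrix $\widetilde\Sigma^{1/2}\Omega^{-1}\widetilde\Sigma^{1/2}$, which therefore tends to $I_p$. Hence $\Omega\to\Sigma$.

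The first term of (6) is a quadratic form in $\widetilde\beta-\gamma$ whose matrix $\Omega^{-1}\otimes S_n$ now has a positive definite limit. Hence $\gamma\to\beta$, and so $g\to h_0$.

It follows that for a given ball there is an $\eta>0$ such that $g$ lies in the ball whenever $\widetilde h-h_0$, $S_n-\Sigma_Y$ and $D(g)$ all have size at most $\eta$. The first two conditions hold with probability tending to one.

(b) Write $g_n=(\gamma,\Omega)$. Each $\lambda_j\to1$ in probability, and $\rho(x)\sim(x-1)^2/2$ as $x\to1$. Moreover,

$$\sum_j(\lambda_j-1)^2=\operatorname{tr}\big[\{\Omega^{-1}(\widetilde\Sigma-\Omega)\}^2\big].$$

Comparing (6) with (5), we obtain

$$D(g_n)=\{1+o_P(1)\}\,(\widetilde h-g_n)^TJ_n(\widetilde h-g_n),$$

where $J_n$ is (4) with $(\Omega,S_n)$ in place of $(\Sigma,\Sigma_Y)$. The claim follows because $J_n$ tends in probability to the positive definite matrix $J$. ∎

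## D Proof of Theorem 1

By the product rule, the differential of (2) is

$$d\beta=dB\,V^T+B\,dV^T,\qquad d\Sigma=dV\,\Sigma_fV^T+V\Sigma_f\,dV^T+V\,d\Sigma_f\,V^T+d\sigma_e^2\,I_p .$$

The rules $\operatorname{vec}(A_1A_2A_3)=(A_3^T\otimes A_1)\operatorname{vec}A_2$ and $\operatorname{vech}(A+A^T)=2C_p\operatorname{vec}A$ turn this into (8). Since $h$ is a polynomial,

$$h(\phi_0+u)=h_0+Hu+O(|u|^2)\qquad\text{as }u\to0. \tag{10}$$

Put $z=\widetilde h-h_0$, which is $O_P(n^{-1/2})$ by Proposition 2. Let $G=H^TJH$, so that $P=HG^\dagger H^TJ$. As $J$ is positive definite, $G$ and $H^TJ$ have the same column space. Hence $H^TJP=GG^\dagger H^TJ=H^TJ$. This says that $z-Pz$ is orthogonal to the columns of $H$ in the inner product of (5).

Below we discard events whose probability tends to zero.

**Step 1: Existence and consistency.** Proposition 3(b) gives $D(h_0)=o_P(1)$. By Proposition 3(a), any fixed ball about $h_0$, and in particular $\mathcal U$, contains $\{g:D(g)\le D(h_0)\}$ with probability tending to one. By Proposition 1, the set

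$$\mathcal M\cap\mathcal U=\{g\in\mathcal U:h(\psi(g))=g\}$$

is compact and contains $h_0$. The continuous function $D$ attains a minimum on it, and this is also the minimum over $\mathcal M$. Every minimizer satisfies $D(g)\le D(h_0)$, so $\widehat h\to h_0$ in probability.

**Step 2: One comparison.** Since $\Phi$ is open, the point $g^*=h(\phi_0+G^\dagger H^TJz)$ lies in $\mathcal M$. By (10), $g^*=h_0+Pz+O_P(n^{-1})$. Applying Proposition 3(b) to both sides of $D(\widehat h)\le D(g^*)$ gives

$$\|\widetilde h-\widehat h\|^2\le\{1+o_P(1)\}\,\|\widetilde h-g^*\|^2=\|z-Pz\|^2+o_P(n^{-1}). \tag{11}$$

In particular, $\widehat h-h_0=O_P(n^{-1/2})$.

**Step 3: Projection.** By Proposition 1, the vector $u=\psi(\widehat h)-\phi_0$ is $O_P(n^{-1/2})$ and satisfies $\widehat h=h(\phi_0+u)$. Thus (10) gives $\widehat h-h_0=Hu+O_P(n^{-1})$. Since $Pz-Hu$ lies in the column space of $H$, the Pythagorean theorem yields

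$$\|\widetilde h-\widehat h\|^2=\|z-Hu\|^2+o_P(n^{-1})=\|z-Pz\|^2+\|Pz-Hu\|^2+o_P(n^{-1}).$$

Together with (11), this forces $\|Pz-Hu\|^2=o_P(n^{-1})$, which proves (9).

By Proposition 2 and Slutsky's lemma, $\sqrt n(\widehat h-h_0)$ is asymptotically normal with mean zero and covariance

$$PJ^{-1}P^T=HG^\dagger GG^\dagger H^T=H(H^TJH)^\dagger H^T .$$

This is (7). ∎
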